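# Which Causal States Keep Their Dimension Under Gaussian Perturbation?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Causal state methods for perturbed, partially observable Markov decision processes (P²OMDPs) compress a noisy observation into a small state that predicts rewards and transitions. We ask when the perturbation leaves such a state to be found. Suppose that the noise-free observation has a $k$-dimensional analytic causal state that singles out a goal, up to linear distractors. We prove that the causal state of the perturbed observation has dimension at least $k$, and we characterize equality for general smooth priors at a single noise level. Equality holds exactly when, after a Gaussian reweighting and an exponential tilt of the prior, the distractors become independent and both the causal state and the remaining density are locally functions of a *Laplacian algebra* of rank $k$. Consequently, any smooth lossless encoder of rank $k$ can be replaced by a polynomial one. Symmetry is not necessary for equality. At the other extreme, a scalar causal state can be inflated to the full observation dimension, whatever the prior and however weak the noise.

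## I. Introduction

An agent in a P²OMDP sees only part of the state, and sees it through noise. Li et al. [1] address both defects by learning an encoder from the perturbed observation to a small *causal state*, which should predict the next reward and state as well as the observation does. They model the perturbation by $\delta$ forward steps of a diffusion model. Their error bound is expressed through the quality of the fitted encoder and denoisers.

This raises an earlier question. *If the noise-free observation has a $k$-dimensional causal state, does the perturbed observation have one too?* After perturbation, the encoder must retain the posterior law of the old causal state. That law can depend on directions that were irrelevant before the noise was added.

Two mechanisms are known to prevent this. One is *independence*, where the discarded coordinates carry no information about the retained ones. The other is *symmetry*, where a group preserves the causal state, the prior and the noise. Neither excludes a coincidence in which some prior cancels the curvature of the causal state's level sets at one noise level. We determine all the possibilities under a goal condition.

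### A. Contribution

**Encoder Design:** A Laplacian algebra is an algebra of polynomials that contains $|u|^2$ and is closed under the Laplacian. Such an algebra, with a matching prior, gives a lossless polynomial encoder of rank $k$ (Theorem 1).

**Theoretical Guarantee:** Our main result is that there are no other examples (Theorem 5).

- The hypothesis concerns one noise level and holds in any dimension and codimension. No relation between the clean and noisy encoders is assumed.
- The algebra and its inner product are not given in advance. They are recovered from the dimension count, as is the required form of the prior.

If the dimension does increase, every continuous encoder with $k$ outputs has a prediction error that no amount of training removes (Lemma 1).

**Examples:** Section V gives a lossless compression from 16 to 9 dimensions that no linear symmetry explains, and a scalar cost whose perturbed causal state is incompressible. It also shows that the goal condition cannot be dropped.

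### B. Related Work

*1) Causal State Representation:* Causal states are minimal predictive statistics [2]. Their connection to bisimulation [4] in partially observable environments is developed in [3]. Freed et al. [5] show that Gaussian noise injected by the *encoder* obstructs exact sufficiency. Here the encoder is deterministic and the noise belongs to the environment.

*2) Sufficient Statistics:* Measuring a sufficient statistic by a Jacobian rank goes back to Barankin and Katz [6]. Group structure gives sufficient conditions for reducing a marginal posterior [7], [8]. For linear features, the relevant structure is that of cuts in natural exponential families [9], which also underlies the last step of Theorem 3. We give a necessary and sufficient condition for nonlinear features.

*3) Laplacian Algebras and Heat Flow:* Building on [10], Mendes and Radeschi [11], [12] identified Laplacian algebras with partitions of the sphere into equidistant smooth submanifolds. An extension to compact homogeneous spaces is in [13]. These results start from equidistance or from invariance under a given Laplacian. The rigidity theorem of Magnanini and Sakaguchi [15] starts from a hypersurface that is isothermic at all times. We start from a rank bound at one time, with an unknown weight, and derive the invariance. We know of no earlier converse of this kind.

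## II. Preliminaries and Problem Formulation

### A. Basic Functions and Laplacian Algebras

**Definition 1 (Rank and basic functions).** The *rank* of a family $\mathcal F$ of $C^1$ functions is $\max_u\dim\operatorname{span}\{\nabla f(u):f\in\mathcal F\}$. The rank of a map is that of its components. If $\mathcal F$ is analytic of rank $k$, choose $f_1,\dots,f_k\in\mathcal F$ with
$$\omega=\nabla f_1\wedge\dots\wedge\nabla f_k\not\equiv0 .$$
A smooth function $g$ is *$\mathcal F$-basic* if $\omega\wedge\nabla g\equiv0$.

The set $\{\omega\ne0\}$ is open and dense. A function is basic exactly when, near each point of this set, it is a smooth function of $f_1,\dots,f_k$. The notion does not depend on the choice of the $f_i$. An analytic family of rank $k$ consisting of $\mathcal F$-basic functions has the same basic functions as $\mathcal F$.

**Definition 2 (Laplacian algebra [11]).** A subalgebra $\mathcal A\subset\mathbb R[u_1,\dots,u_d]$ is *Laplacian* if $1,|u|^2\in\mathcal A$ and $\Delta\mathcal A\subset\mathcal A$.

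The invariant polynomials of any subgroup of $O(d)$ are an example. Our proofs do not use the geometric description in [11], [12].

### B. Perturbed POMDP

Fix a time $t$. Let $x\in\mathbb R^w$ be the noise-free observation, which may reveal only part of the state, and let $p$ be its density. The agent receives
$$o=\sqrt\alpha\,x+\sigma z,\qquad \alpha,\sigma>0, \tag{1}$$
where $z$ is standard Gaussian and independent of the system. This is the form of the perturbation in [1, Def. 5]. Put $\lambda=\alpha/\sigma^2$.

Suppose that, under each action $a$, the laws of $r_{t+1}$ and $s_{t+1}$ given $x$ depend only on $\phi(x)$, where $\phi:\mathbb R^w\to\mathbb R^N$. Write $K_a(c)$ for this pair of laws when $\phi(x)=c$.

**Assumption 1 (Regularity).** The density $p$ is positive and smooth, and each of its derivatives is bounded. The map $\phi$ is real-analytic of rank $k\ge1$.

**Assumption 2 (Identifiability).** A probability measure $\nu$ on the range of $\phi$ is determined by the mixtures $\int K_a(c)\,\nu(dc)$, as $a$ varies.

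Assumption 2 holds, for example, if some coordinates of the next state are an injective function of $\phi(x)$ plus independent Gaussian noise. It makes $\phi$ the minimal noise-free causal state, of dimension $k$.

By Bayes' rule, the posterior density of $x$ is proportional to $e^{\langle y,x\rangle}m(x)$, where
$$y=\sqrt\alpha\,o/\sigma^2,\qquad m(x)=p(x)e^{-\lambda|x|^2/2}. \tag{2}$$
After an affine change of the coordinates $x$, the posterior keeps this form, with $y$ an invertible linear function of $o$.

Let $\Pi_y$ be the posterior law of $\phi(x)$. Throughout, $f$ ranges over bounded smooth functions on $\mathbb R^N$, and
$$\Pi_y(f)=\frac{L_f(y)}{L_1(y)},\qquad L_f(y)=\int e^{\langle y,x\rangle}f(\phi(x))\,m(x)\,dx . \tag{3}$$
The functions $L_f$ are entire.

### C. Causal State Representation and Its Dimension

**Definition 3 (Causal encoder).** A map $\hat F$ is a *causal encoder* if $\hat F(o)=\hat F(o')$ implies that $o$ and $o'$ give the same laws of $r_{t+1}$ and of $s_{t+1}$ under every action.

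This is [1, Def. 4], required at every observation. By Assumption 2, it says that $\hat F(o)$ determines $\Pi_y$.

**Definition 4 (Perturbed causal dimension).** We denote by $\kappa$ the rank of the family of functions $y\mapsto\Pi_y(f)$.

To measure prediction error, fix bounded ground metrics and constants $C_{\rm r},C_{\rm s}>0$. We use the following one-step version of the bisimulation metric of [1]:
$$\rho(o,o')=\sup_a\Big[C_{\rm r}W_1\big(P(r_{t+1}|o,a),P(r_{t+1}|o',a)\big)+C_{\rm s}W_1\big(P(s_{t+1}|o,a),P(s_{t+1}|o',a)\big)\Big].$$

**Lemma 1 (Meaning of $\kappa$).** Under Assumptions 1 and 2:

(a) Every $C^1$ causal encoder has rank at least $\kappa$.

(b) Almost every observation has a neighborhood with an analytic causal encoder into $\mathbb R^\kappa$.

(c) For each $j<\kappa$ there are a compact set $\mathcal K$ and $\epsilon_0>0$ with the following property. Every continuous $\hat F:\mathbb R^w\to\mathbb R^j$ takes equal values at two points $o,o'\in\mathcal K$ with $\rho(o,o')\ge\epsilon_0$.

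*Proof:* See Appendix A.

In (c), any predictor based on $\hat F$ errs by at least $\epsilon_0/2$ at one of the two points, however $\hat F$ was trained.

## III. Encoder Design

**Definition 5 (Laplacian structure).** The pair $(\phi,m)$ has a *Laplacian structure* if there are affine coordinates $x=(u,v)\in\mathbb R^d\times\mathbb R^{w-d}$, a vector $b\in\mathbb R^d$, and a Laplacian algebra $\mathcal A$ of rank $k$ on $\mathbb R^d$ such that
$$\phi(x)=\phi_0(u),\qquad m(x)=e^{\langle b,u\rangle}m_1(u)\,m_2(v), \tag{4}$$
where $m_1$ and the components of $\phi_0$ are $\mathcal A$-basic.

The variable $v$ is a distractor and is absent when $d=w$. The coordinates need not be orthonormal for the sensor noise.

Write $y=(\xi,\eta)$ in these coordinates. The encoder discards $\eta$, shifts $\xi$, and applies finitely many polynomials.

**Theorem 1 (Polynomial encoder).** Under Assumptions 1 and 2, suppose that $(\phi,m)$ has a Laplacian structure. Then there is a map $A$ of rank $k$, whose components are $\mathcal A$-basic polynomials, such that $\hat F(o)=A(\xi+b)$ is a causal encoder.

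*Proof:* See Appendix B.

## IV. Theoretical Guarantee

We now prove the converse under a condition that is common in control.

**Assumption 3 (Goal).** There are affine coordinates $x=(u,v)\in\mathbb R^d\times\mathbb R^{w-d}$ with $\phi(x)=\phi_0(u)$, such that $\phi_0(u_n)\to\phi_0(0)$ implies $u_n\to0$.

This holds if one component of $\phi_0$ is a reward with a well-separated maximum at $u=0$, possibly a degenerate one. It also holds if $\phi$ selects coordinates, as in [1, Fig. 1]. Assumptions 1–3 are in force throughout this section. The analysis has four steps.

*Step 1: Perturbation cannot lower the dimension.* Test functions concentrated near the goal produce polynomials as limits of the $L_f$. A counting argument shows that $k$ of these polynomials are independent.

**Theorem 2 (Lower bound).** $\kappa\ge k$.

*Proof:* See Appendix C.

*Step 2: Distractors must split off.* If $\kappa=k$, those polynomials turn the rank condition into a differential equation. Its leading term forces the distractors to depend linearly on $u$.

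**Theorem 3 (Splitting).** If $\kappa=k$, there is a matrix $B$ such that $u$ and $v-Bu$ are independent under the density proportional to $m$.

*Proof:* See Appendix D.

*Step 3: The remaining problem is rigid.* Without distractors, the differential equation first forces the level sets of $\phi$ to be locally invariant under dilations. Dilation then produces an inner product whose Laplacian commutes with the equation.

**Theorem 4 (Rigidity).** Suppose that $d=w$ and $\kappa=k$. After a linear change of $u$, the $\phi_0$-basic polynomials form a Laplacian algebra of rank $k$. Moreover, $e^{-\langle b,u\rangle}m(u)$ is $\phi_0$-basic for some $b$.

*Proof:* See Appendix E.

*Step 4: Classification.* The preceding results combine as follows.

**Theorem 5 (Main result).** Under Assumptions 1–3, we have $\kappa\ge k$, and the following are equivalent:

1. $\kappa=k$.
2. There is a $C^1$ causal encoder of rank at most $k$.
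3. There is a polynomial causal encoder of rank $k$.
4. The pair $(\phi,m)$ has a Laplacian structure.

*Proof:* Theorem 1 gives $4\Rightarrow3$, and $3\Rightarrow2$ is immediate. Lemma 1(a) and Theorem 2 give $2\Rightarrow1$.

Suppose that $\kappa=k$. By Theorem 3, replacing $v$ with $v-Bu$ makes $m$ a product $m_0(u)m_2(v)$. Then $\Pi_y$ depends only on $\xi$, so the problem $(\phi_0,m_0)$ on $\mathbb R^d$ has the same $\kappa$. Theorem 4 applied to it gives (4). ∎

**Corollary 1 (Scalar causal states).** Let $k=1$ and $d=w\ge2$, with goal $x_0$. Then $\kappa=1$ if and only if there are $H\succ0$ and $b$ such that both $\phi(x)$ and $p(x)e^{-\lambda|x|^2/2-\langle b,x\rangle}$ are functions of $(x-x_0)^\top H(x-x_0)$.

*Proof:* The basic functions of a rank-one Laplacian algebra have gradients parallel to $u$, so they are radial. Apply Theorem 4. For the converse, apply Theorem 1 to $\mathbb R[|u|^2]$. ∎

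**Corollary 2 (Noise levels).** Let $d=w$, and fix $\phi$ and $p$. The set of $\lambda>0$ for which $\kappa=k$ is empty, a single point, or all of $(0,\infty)$.

*Proof:* The condition on the algebra in Theorem 4 involves only $\phi$. The remaining condition says that $\log p-\lambda|x|^2/2$ lies in the vector space of sums of $\phi$-basic and linear functions. If this holds for two values of $\lambda$, it holds for all. ∎

Outside the classified cases, the dimension is typically as large as possible.

**Proposition 1 (Full inflation).**

(a) For fixed $\phi$ and $\lambda$, the priors with $\kappa=w$ form an $L^1$-open and dense subset of those satisfying Assumption 1.

(b) If $\phi(x)=\sum_{i=1}^w\cosh x_i$, then $k=1$, but $\kappa=w$ for every such prior and every $\lambda>0$.

*Proof:* See Appendix F.

## V. Examples

*1) Quadratic Costs:* Let $\phi(x)=x^\top Hx$ with $H\succ0$, and let $p=\mathcal N(0,\Sigma)$. Let $h_1,\dots,h_J$ be the distinct eigenvalues of $(\Sigma^{-1}+\lambda I)^{-1}H$. In coordinates where the posterior is $\mathcal N(y,I)$,
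$$\log\mathbb E\big[e^{-\theta\phi}\mid o\big]=c(\theta)-\sum_{j=1}^J\frac{\theta h_j}{1+2\theta h_j}\,|y_j|^2,\qquad\theta\ge0,$$
where $y_j$ is the projection on the $j$th eigenspace. The coefficients are linearly independent functions of $\theta$, so $\kappa=J$. Every value from $1$ to $w$ therefore occurs.

All three cases of Corollary 2 also occur. For $\Sigma=I$, the dimension is preserved at every $\lambda$ if $H$ is scalar, and at none otherwise. For nonscalar $\Sigma$ and $H=\Sigma^{-1}+I$, it is preserved only at $\lambda=1$.

*2) Compression Without Symmetry:* This example uses a Clifford system [14]. Let $P_0,\dots,P_8$ be anticommuting symmetric involutions of $\mathbb R^{16}$, and put
$$\phi(x)=\big(|x|^2,\ x^\top P_0x,\ \dots,\ x^\top P_8x\big).$$
The components have constant Laplacians, and the inner products of their gradients lie in their span. They therefore generate a Laplacian algebra. Its rank is $9$, since the vectors $P_ix$ are orthogonal and $\sum_i(x^\top P_ix)^2=|x|^4$ [14, Prop. 2.4].

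For a centered isotropic Gaussian prior, Theorem 5 gives $\kappa=9$ at every noise level. Yet an affine map preserving $\phi$ is orthogonal and commutes with every $P_i$. The $P_i$ generate all real $16\times16$ matrices, so that map is $\pm I$.

*3) Necessity of a Goal Condition:* On $\mathbb R^3$, let $\phi(x)=(x_1+\mathrm i x_2)e^{-\mathrm i x_3}$, whose level sets are helices. Take a centered isotropic Gaussian prior. The posterior is $\mathcal N(co,\tau^2I)$ for constants $c,\tau>0$.

Screw motions preserve $\phi$, so $\Pi_y$ depends only on $\phi(co)$. Its mean is $e^{-\tau^2/2}\phi(co)$, and hence $\kappa=k=2$. A polynomial causal encoder of rank $2$ would have to be constant along these helices, after rescaling by $c$. But a polynomial constant on a helix is constant on the surrounding cylinder, so the encoder would have rank at most $1$. Theorem 5 thus fails without Assumption 3.

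## VI. Conclusion

For analytic causal states with a goal, Gaussian perturbation preserves dimension exactly in the presence of a Laplacian structure. In every other case, a lossless encoder needs more dimensions than the noise-free causal state, and for generic priors it needs all of them.

The results concern exact prediction. A value function, or an approximate predictor, may need fewer dimensions. A quantitative stability theorem and a classification without Assumption 3 remain open.

## Appendix

We use the following conventions.

A *weight* is a positive smooth function whose derivatives are all $O(e^{-c|u|^2})$ for some $c>0$. The function $m$ is a weight. Affine changes, exponential tilts and marginalization preserve this property. The proofs of Theorems 2–4 apply to every weight.

Write $\mathsf Lg(\xi)=\int e^{\langle\xi,u\rangle}g(u)\,du$. Given a polynomial $\Omega:\mathbb R^d\to\bigwedge^k\mathbb R^{d'}$ and a smooth map $X:\mathbb R^d\to\mathbb R^{d'}$, define the differential operator
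$$Dg=\Omega(-\partial)\wedge(Xg).$$
If $g$ is smooth and $Xg$ has Gaussian decay, then
$$Dg\equiv0\quad\Longleftrightarrow\quad\Omega\wedge\mathsf L(Xg)\equiv0 . \tag{5}$$
Indeed, on imaginary arguments the expression on the right is the Fourier transform of the tempered distribution $Dg$. When $X(u)=u$, we have $\mathsf L(Xg)=\nabla\mathsf Lg$.

### A. Proof of Lemma 1

(a) Let the encoder have rank $j$. On a nonempty open set its Jacobian has constant rank $j$. There each $\Pi_y(f)$ is constant along the fibers of the encoder, so these functions have rank at most $j$ on that set. By analyticity, $\kappa\le j$.

(b) Choose $f_1,\dots,f_\kappa$ such that the gradients of the $\Pi_y(f_i)$ are independent somewhere, hence almost everywhere. Near such a point, complete these functions to a coordinate box. On that box, every $\Pi_y(f)$ depends only on the first $\kappa$ coordinates.

(c) Since $j+1\le\kappa$, the map $o\mapsto\Pi_y$ is injective on a small ball in some affine subspace of dimension $j+1$. Let $\mathcal K$ be its boundary sphere. The function $\rho$ is continuous, being a pseudometric bounded by a constant times the total variation distance between posteriors. By Assumption 2 it is positive on antipodal pairs of $\mathcal K$, so it has a positive minimum $\epsilon_0$ on them. By the Borsuk–Ulam theorem, $\hat F$ identifies an antipodal pair. ∎

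### B. Proof of Theorem 1

Here "basic" means $\mathcal A$-basic. The identity
$$\Delta(|u|^2a)=2d\,a+4\langle u,\nabla a\rangle+|u|^2\Delta a$$
shows that $\mathcal A$ is closed under $\langle u,\nabla\rangle$, hence graded. Choose homogeneous $a_1,\dots,a_k\in\mathcal A$ with $\Omega=\nabla a_1\wedge\dots\wedge\nabla a_k\not\equiv0$, and take $X(u)=u$.

For $a\in\mathcal A$, the function
$$\mathsf L\big(ae^{-|u|^2/2}\big)(\xi)=(2\pi)^{d/2}e^{|\xi|^2/2}\,(e^{\Delta/2}a)(\xi)$$
is basic. By (5), $D(ae^{-|u|^2/2})=0$.

Now let $g$ be any smooth basic function. Near a point where $\Omega\ne0$, the function $ge^{|u|^2/2}$ is a smooth function of $a_1,\dots,a_k$. At that point it therefore agrees, to any prescribed finite order, with an element of $\mathcal A$. Thus $Dg=0$ on a dense set, and hence everywhere.

Apply this to $g=f(\phi_0)m_1$. By (5), $\mathsf Lg$ is basic. Since $\Omega$ is homogeneous, each homogeneous Taylor component of the entire function $\mathsf Lg$ is a basic polynomial.

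Consider the ideal of $\mathbb R[\xi,\xi']$ generated by the differences $a(\xi)-a(\xi')$, with $a$ a basic polynomial. By Hilbert's basis theorem, finitely many differences generate it. Let $A$ list the corresponding polynomials, together with $a_1,\dots,a_k$. Then $A$ has rank $k$, and $A(\xi)$ determines every $\mathsf L(f(\phi_0)m_1)(\xi)$. By (4),
$$\Pi_y(f)=\frac{\mathsf L(f(\phi_0)m_1)(\xi+b)}{\mathsf Lm_1(\xi+b)},$$
which is determined by $A(\xi+b)$. ∎

### C. Proof of Theorem 2

We first work on $\mathbb R^d$ with an arbitrary weight $m$. Normalize $\phi_0(0)=0$, and number the components $\phi_1,\phi_2,\dots$ of $\phi_0$ so that
$$\omega=\nabla\phi_1\wedge\dots\wedge\nabla\phi_k\not\equiv0 .$$
From now on, "basic" means $\phi_0$-basic.

Call a polynomial $q$ *attainable* if there are functions $f_n$, with $f_n(\phi_0)$ supported in a fixed compact set, such that
$$\int g\,f_n(\phi_0)\,m\,du\ \longrightarrow\ \big(q(\partial)g\big)(0)\qquad\text{for every }g\in C^\infty(\mathbb R^d).$$

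**Lemma 2.** The constant $1$ is attainable. There are attainable $q_1,\dots,q_k$ whose top-degree forms $q_i^0$ satisfy
$$\Omega_0:=\nabla q_1^0\wedge\dots\wedge\nabla q_k^0\not\equiv0 .$$
Moreover, $\Omega_0(\nabla\psi_0)\not\equiv0$ for $\psi_0=|\phi_0|^2$.

*Proof:* The Łojasiewicz inequality at an isolated zero [16] gives an integer $\ell\ge1$ with
$$c|u|^\ell\le|\phi_0(u)|\le C|u|$$
near $0$. Fix a smooth compactly supported cutoff $0\le\chi\le1$ equal to $1$ near $0$, and put $\chi_\epsilon=\chi(\phi_0/\epsilon^\ell)$. By Assumption 3, for small $\epsilon$ this function is supported in $\{|u|\le C\epsilon\}$ and equals $1$ on $\{|u|\le c\epsilon^\ell\}$. Normalizing $\chi_\epsilon m$ shows that $1$ is attainable.

*Orders of vanishing.* We need an elementary case of a linear order estimate, cf. [17]. Let $J\not\equiv0$ be a $k\times k$ Jacobian minor of $(\phi_1,\dots,\phi_k)$. Cramer's rule gives analytic vector fields $Y_i$ with $Y_i\phi_j=\delta_{ij}J$. For a polynomial $H$ in $k$ variables,
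$$Y_i\big(H(\phi_1,\dots,\phi_k)\big)=J\cdot(\partial_iH)(\phi_1,\dots,\phi_k).$$
A vector field lowers the order of vanishing at $0$ by at most one. Induction on the degree therefore gives, for $H\ne0$,
$$\operatorname{ord}H(\phi_1,\dots,\phi_k)\le n_0\deg H,\qquad n_0=1+\operatorname{ord}J .$$

Let $E_n$ be the space of these functions with $\deg H\le n$. Its dimension is $\binom{n+k}{k}$. Fix a norm on it. Constants below may depend on $n$, but not on $\epsilon$.

Taking the Taylor polynomial of degree $n_0n$ is injective on $E_n$. Hence, for small $R$,
$$\int_{|u|\le R}h^2\ge cR^{2n_0n+d}\|h\|^2,\qquad h\in E_n .$$
With $M=\ell(2n_0n+d)$, it follows that
$$\int h^2\chi_\epsilon m\ge c\,\epsilon^M\|h\|^2 . \tag{6}$$

*Limits.* Define
$$T_\epsilon h(\xi)=\sum_{|\gamma|\le M}\frac{\xi^\gamma}{\gamma!}\int u^\gamma h\,\chi_\epsilon m\,du .$$
Taylor's theorem gives
$$\int g\,h\,\chi_\epsilon m=\big((T_\epsilon h)(\partial)g\big)(0)+O\big(\epsilon^{M+1}\|h\|\,\|g\|_{C^{M+1}(|u|\le1)}\big). \tag{7}$$
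Taking $g=h$ and using (6), we obtain $\|T_\epsilon h\|\ge c\epsilon^M\|h\|$ for small $\epsilon$. Along a subsequence, the spaces $T_\epsilon E_n$ therefore converge in the Grassmannian to a space $W_n$ of dimension $\binom{n+k}{k}$, consisting of polynomials of degree at most $M$.

For $q\in W_n$, choose $h_\epsilon$ with $T_\epsilon h_\epsilon\to q$. Then $\|h_\epsilon\|=O(\epsilon^{-M})$, so the error in (7) tends to zero. Thus $q$ is attainable.

*Counting.* We count leading exponents, as in the theory of Newton–Okounkov bodies [18]. In graded lexicographic order, $W_n$ has $\binom{n+k}{k}$ distinct leading exponents, all in $\{0,\dots,M\}^d$. A linear subspace of dimension $k-1$ contains at most $(M+1)^{k-1}=O(n^{k-1})$ such points.

For large $n$, there are consequently $q_1,\dots,q_k\in W_n$ with linearly independent leading exponents. Their top-degree forms have the same leading exponents, so they are algebraically independent. The Jacobian criterion gives $\Omega_0\not\equiv0$.

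Finally, $\psi_0$ vanishes only at $0$. For small $\xi$, the minimum of $\psi_0-\langle\xi,\cdot\rangle$ on the unit ball is interior. Hence the range of $\nabla\psi_0$ contains a neighborhood of $0$, on which $\Omega_0$ cannot vanish identically. ∎

Now let $X:\mathbb R^d\to\mathbb R^{d'}$ be smooth, with $X(0)=0$ and $Xm$ of Gaussian decay. Let expectations with subscript $\xi$ refer to the density proportional to $e^{\langle\xi,u\rangle}m(u)$. Define
$$V(\xi)=\operatorname{span}_f\operatorname{Cov}_\xi\big(f(\phi_0),X\big),\qquad G_i(\xi)=q_i(\partial)\big(Xe^{\langle\xi,\cdot\rangle}\big)(0).$$
Each $G_i$ is a polynomial. For $X(u)=u$, it equals $\nabla q_i$.

**Lemma 3.** The space $V(\xi)$ contains every $G_i(\xi)$ and every $\mathsf L(Xf(\phi_0)m)(\xi)$.

*Proof:* Take $f_n$ attaining $1$. Since $X(0)=0$,
$$\operatorname{Cov}_\xi\big(f_n(\phi_0),X\big)\longrightarrow-\,\mathbb E_\xi[X]/\mathsf Lm(\xi).$$
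So $\mathbb E_\xi[X]\in V(\xi)$, and therefore $\mathbb E_\xi[f(\phi_0)X]\in V(\xi)$ for every $f$. Passing to the limit along a sequence attaining $q_i$ gives $G_i(\xi)\in V(\xi)$. ∎

Return to the full problem, and put
$$m_\eta(u)=\int e^{\langle\eta,v\rangle}m(u,v)\,dv .$$
This is a weight, and $\Pi_{(\xi,\eta)}$ is the law of $\phi_0$ under the density proportional to $e^{\langle\xi,u\rangle}m_\eta(u)$. In particular,
$$\nabla_\xi\Pi_{(\xi,\eta)}(f)=\operatorname{Cov}_\xi\big(f(\phi_0),u\big).$$
Apply Lemmas 2 and 3 to $m_0$ with $X(u)=u$. These gradients span a space containing $\nabla q_1(\xi),\dots,\nabla q_k(\xi)$, which are independent for generic $\xi$. Hence $\kappa\ge k$. ∎

### D. Proof of Theorem 3

We first record the differential equation implied by minimal rank.

**Lemma 4.** In the setting of Lemma 3, suppose that $\dim V(\xi)\le k$ for all $\xi$. Define $D$ using $\Omega=G_1\wedge\dots\wedge G_k$. Then
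$$D(gm)=0\qquad\text{for every smooth basic }g. \tag{8}$$
If $\Omega$ has degree $r$ and top-degree part $\Omega_{\rm top}$, then every smooth basic $\psi$ satisfies
$$\Omega_{\rm top}(\nabla\psi)\wedge X\equiv0 . \tag{9}$$

*Proof:* Lemma 3 and (5) give $D(f(\phi_0)m)=0$. Near a point where $\omega\ne0$, every basic function has the form $f(\phi_0)$. Since $D$ is local, (8) holds on a dense set, and hence everywhere.

In particular,
$$0=e^{\tau\psi}D(e^{-\tau\psi}m)=\Omega(\tau\nabla\psi-\partial)\wedge(Xm)\qquad\text{for all }\tau\in\mathbb R .$$
The coefficient of $\tau^r$ is $m\,\Omega_{\rm top}(\nabla\psi)\wedge X$. ∎

Suppose that $\kappa=k$, and fix $\eta$ and an index $j$. Let $\beta(u)$ be $\partial_{\eta_j}\log m_\eta(u)$ minus its affine Taylor polynomial at $u=0$. Use the weight $m_\eta$ and the map $X=(u,\beta)$. The function $\beta m_\eta$ has Gaussian decay.

We have
$$\partial_{\eta_j}\Pi_{(\xi,\eta)}(f)=\operatorname{Cov}_\xi\big(f(\phi_0),\partial_{\eta_j}\log m_\eta\big).$$
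Thus $V(\xi)$ is a linear image of the span of the gradients $\nabla_y\Pi_y(f)$, and has dimension at most $k$.

By the Leibniz rule,
$$G_i=\Big(\nabla q_i,\ \sum_{|\gamma|\ge2}\frac{\partial^\gamma\beta(0)}{\gamma!}\,\partial^\gamma q_i\Big).$$
The last component has degree at most $\deg q_i-2$. Therefore $\Omega_{\rm top}=\Omega_0$, which takes values in $\bigwedge^k\mathbb R^d$.

Take $\psi=\psi_0$ in (9), and extract the terms containing the last basis vector of $\mathbb R^{d+1}$. This gives $\beta\,\Omega_0(\nabla\psi_0)\equiv0$. The second factor is analytic and not identically zero, so $\beta\equiv0$.

Hence $\nabla_\eta\log m_\eta(u)$ is affine in $u$ for every $\eta$. Integrating in $\eta$ gives
$$\log\frac{m_\eta(u)}{m_0(u)}=c_0(\eta)+\langle c_1(\eta),u\rangle,\qquad c_1(0)=0 .$$
The left side is the cumulant generating function of $v$ given $u$, so it is convex in $\eta$ for every $u$. Divide by $|u|$ and let $u\to\infty$ in opposite directions. Each component of $c_1$ is then both convex and concave, so $c_1(\eta)=B^\top\eta$ for some matrix $B$.

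The cumulant generating function of $v-Bu$ given $u$ is therefore $c_0$, which does not depend on $u$. ∎

### E. Proof of Theorem 4

If $k=d$, every smooth function is basic and there is nothing to prove. Let $k<d$.

Apply Lemma 4 with $X(u)=u$. Then $\Omega=\nabla q_1\wedge\dots\wedge\nabla q_k$, its top-degree part is $\Omega_0$, and its degree is $r$. Put
$$\Lambda(u,\xi)=\Omega_0(\xi)\wedge u .$$
We have $r\ge1$. Otherwise (9) would make a nonzero constant $k$-vector annihilate every $u$ under the wedge product.

*Part 1: Two descriptions of the normal spaces.* Consider
$$\mathcal N=\{(u,\xi):\omega(u)\ne0,\ \omega(u)\wedge\xi=0\},\qquad \mathcal N'=\{(u,\xi):\Omega_0(\xi)\ne0,\ \Lambda(u,\xi)=0\}.$$
Both are manifolds of dimension $d+k$. They are parametrized by $\xi=\sum_i\theta_i\nabla\phi_i(u)$ and by $u=\sum_i\theta_i\nabla q_i^0(\xi)$, respectively.

Taking $\psi=\sum_i\theta_i\phi_i$ in (9) shows that $\Lambda=0$ on $\mathcal N$. Let $\mathcal N^\circ$ be the open part of $\mathcal N$ where $\Omega_0(\xi)\ne0$. It is nonempty by the last assertion of Lemma 2, and dense in $\mathcal N$ by analyticity. It is contained in $\mathcal N'$, and is open there because the dimensions agree.

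In the parametrization of $\mathcal N'$, the expression $\omega(u)\wedge\xi$ is analytic in $(\xi,\theta)\in\mathbb R^d\times\mathbb R^k$ and vanishes on a nonempty open set. Therefore
$$\omega(u)\wedge\xi=0\qquad\text{on all of }\mathcal N'. \tag{10}$$

*Part 2: Dilation invariance.* If $(u,\xi)\in\mathcal N^\circ$, then $(tu,\xi)\in\mathcal N'$ for every real $t$. By (10) and density, $\omega(tu)\wedge\xi=0$ on $\mathcal N$. For basic $g$, it follows that $\omega(tu)\wedge\nabla g(u)\equiv0$. Thus
$$g\text{ basic}\quad\Longrightarrow\quad g(s\,\cdot)\text{ basic for every }s\in\mathbb R . \tag{11}$$
Differentiating in $s$ at $0$ shows that the homogeneous Taylor components of a smooth basic function are basic.

Let $\mathcal A$ be the algebra of basic polynomials. It is graded. It contains the Taylor polynomials of $\phi_1,\dots,\phi_k$, which converge in $C^1$ near $0$. Hence $\mathcal A$ has rank $k$.

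*Part 3: An inner product.* Fix a nonzero, nonnegative, compactly supported basic function $g_0$, such as $\chi_\epsilon$. By (11), (8) and (5), for $t>0$,
$$\Omega(\xi)\wedge\nabla_\xi\int e^{t\langle\xi,u\rangle}g_0(u)\,m(tu)\,du=0 .$$
The integral is smooth in $t$. Its second derivative at $t=0$ is a quadratic polynomial $Q$ with $\Omega\wedge\nabla Q=0$. The quadratic part of $Q$ is
$$m(0)\int\langle\xi,u\rangle^2g_0(u)\,du,$$
which is positive definite. So $Q(\xi)=(\xi+b)^\top\Sigma(\xi+b)+\text{const}$ for some $\Sigma\succ0$ and $b$.

By Lemma 3, the family $\{L_f\}$ has rank $k$ and the $q_i$ are basic for it. Thus $\Omega\wedge\nabla Q=0$ says that $Q$ is $\{L_f\}$-basic. This statement does not depend on the choice of the $q_i$.

Replace $m$ by $e^{-\langle b,u\rangle}m$, and use the coordinates $\Sigma^{-1/2}u$. The natural parameter becomes $\Sigma^{1/2}(\xi+b)$, and $\kappa$ is unchanged. Repeating Parts 1 and 2 for the new weight, we may assume that
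$$\Omega(\xi)\wedge\xi\equiv0 . \tag{12}$$
It remains to show that $\mathcal A$ is Laplacian and that this new $m$ is basic.

Equation (12) has two consequences. First, its top-degree part gives $(\xi,\xi)\in\mathcal N'$ whenever $\Omega_0(\xi)\ne0$. By (10), $|u|^2\in\mathcal A$.

Second, for $g\in C_c^\infty$,
$$\mathsf L(D\Delta g)=\Omega\wedge\nabla\big(|\xi|^2\mathsf Lg\big)=|\xi|^2\,\Omega\wedge\nabla\mathsf Lg=\mathsf L(\Delta Dg).$$
Hence $D\Delta=\Delta D$.

*Part 4: Closure under the Laplacian.* Call $\psi\in\mathcal A$ *good* if $\Omega_0(\nabla\psi)\not\equiv0$. Every element $\psi$ of $\mathcal A$ is a difference of good elements, because $\psi+s|u|^2$ and $s|u|^2$ are good for large $s$.

Fix a good $\psi$, and define
$$D_\tau g=m^{-1}e^{\tau\psi}D\big(e^{-\tau\psi}mg\big).$$
This is a polynomial in $\tau$. By (8), it vanishes whenever $g$ is basic.

Its $\tau^r$ coefficient is zero by (9). Its $\tau^{r-1}$ coefficient is a first-order operator in $g$, whose zeroth-order term vanishes because $D_\tau1=0$. Therefore
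$$D_\tau g=-\tau^{r-1}\sum_j\partial_{\xi_j}\Lambda(u,\nabla\psi)\,\partial_jg+\text{lower powers of }\tau . \tag{13}$$

*Claim: if the $\tau^{r-1}$ coefficient in (13) vanishes identically, then $g$ is basic.*

For a dense set of $u$, the point $(u,\nabla\psi(u))$ lies in $\mathcal N^\circ$. At such a point, $\partial_u\Lambda=\Omega_0(\xi)\wedge\cdot$ has rank $d-k$, so $\ker d\Lambda$ has dimension at most $d+k$. This kernel contains the tangent space of $\mathcal N$, and therefore equals it.

The hypothesis says that $(0,\nabla g(u))\in\ker d\Lambda$, so this vector is tangent to $\mathcal N$. Differentiating $\omega(u)\wedge\xi=0$ along it gives $\omega(u)\wedge\nabla g(u)=0$. This proves the claim.

Now compute
$$\Delta(e^{-\tau\psi}m)=e^{-\tau\psi}m\,\big(\tau^2g_2-\tau g_1+g_*\big),$$
where
$$g_2=|\nabla\psi|^2,\qquad g_1=\Delta\psi+2\langle\nabla\psi,\nabla\log m\rangle,\qquad g_*=\Delta m/m .$$
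Since $D$ commutes with $\Delta$ and annihilates $e^{-\tau\psi}m$,
$$\tau^2D_\tau g_2-\tau D_\tau g_1+D_\tau g_*=0 .$$
The coefficient of $\tau^{r+1}$, together with the claim, shows that $g_2$ is basic. Hence $D_\tau g_2=0$ for all $\tau$. The coefficient of $\tau^r$ then shows that $g_1$ is basic. By linearity,
$$\Delta\psi+2\langle\nabla\psi,\nabla\log m\rangle\ \text{ is basic for every }\psi\in\mathcal A . \tag{14}$$

If $\psi$ is homogeneous of degree $n\ge2$, the Taylor component of degree $n-2$ in (14) is $\Delta\psi$. By Part 2, $\Delta\psi\in\mathcal A$. Thus $\mathcal A$ is Laplacian.

Finally, (14) with $\psi=|u|^2$ shows that $h(u)=\langle u,\nabla\log m(u)\rangle$ is basic. By (11), so is
$$\log m(u)=\log m(0)+\int_0^1h(tu)\,\frac{dt}{t}. \qquad ∎$$

### F. Proof of Proposition 1

(a) By (3), $\kappa=w$ if and only if, for some $y$ and $f_0,\dots,f_w$, the matrix with rows $\big(L_{f_i}(y),\nabla L_{f_i}(y)\big)$ is nonsingular. Its entries are linear and $L^1$-continuous in $p$, which proves openness.

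For density, choose affinely independent points $x^{(0)},\dots,x^{(w)}$ with distinct values of $\phi$. This is possible because $\phi$ is analytic and nonconstant. Choose $f_i$ with $f_i(\phi(x^{(j)}))=\delta_{ij}$.

At $y=0$, the determinant is nonzero for the uniform distribution on these points. It remains nonzero for a mixture $p_1$ of sufficiently narrow Gaussians centered at them. For any prior $p$, the determinant for $(1-s)p+sp_1$ is thus a nonzero polynomial in $s$. It is nonzero for all sufficiently small $s>0$.

(b) Let $\xi=(1,2,\dots,w)$. For $c>w$, choose $f_c\ge0$ that is positive exactly on $(-\infty,c)$. As $t\to\infty$, the probability density proportional to $e^{t\langle\xi,x\rangle}f_c(\phi)m$ concentrates at the unique maximizer of $\langle\xi,x\rangle$ on $\{\phi\le c\}$. Hence $\nabla\log L_{f_c}(t\xi)$ converges to that maximizer, which is
$$\big(\operatorname{arsinh}(j\theta)\big)_{j=1}^w .$$
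Here $\theta$ ranges over $(0,\infty)$ as $c$ varies.

The functions $\theta\mapsto\operatorname{arsinh}(j\theta)$ are linearly independent. Indeed, all odd Taylor coefficients of $\operatorname{arsinh}$ are nonzero, so a linear relation would contradict the Vandermonde determinant in $1^2,\dots,w^2$.

We can therefore choose $w$ levels $c$ whose maximizers are linearly independent. For large $t$, the corresponding vectors $\nabla L_{f_c}(t\xi)$ are independent too. Lemma 3 gives $\kappa=w$. ∎
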